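# SHORT CONVERGENCE PROOFS FOR THE MODIFIED RELAXED CQ ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Wang proved weak convergence of two modified relaxed CQ algorithms, one for the split feasibility problem and one for the split equality problem. They assume that a solution exists and that the constraints are level sets of lower semicontinuous convex functions whose subdifferentials are bounded on bounded sets. We give shorter, self-contained proofs of both theorems under these assumptions, with slightly wider parameter ranges. For the first algorithm, the positive constant in the denominator of the stepsize forces the stepsizes to be square summable, and this replaces the usual gradient estimates. The second algorithm is exactly a sequence of metric projections in a renormed product space, so it needs no Lyapunov analysis of its own.

**Key Words and Phrases:** Split feasibility problem, split equality problem, relaxed CQ algorithm, alternating projections.

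**2020 Mathematics Subject Classification:** 47J25, 47H09, 65J15, 90C25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and a bounded linear operator $A:H_1\to H_2$. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Byrne [4] solved it by the CQ iteration $x_{n+1}=P_C(x_n-\gamma A^*(I-P_Q)Ax_n)$. For level sets of convex functions, Yang [15] replaced $C$ and $Q$ by the halfspaces obtained by linearizing these functions at $x_n$ and $Ax_n$. López et al. [8] then replaced $\gamma$ by an adaptive stepsize that does not involve $\|A\|$.

Given a third real Hilbert space $H_3$ and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, the split equality problem (SEP) asks for a pair $(x,y)$ with

$$x\in C,\quad y\in Q\quad\text{and}\quad Ax=By. \tag{1.2}$$

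It is due to Moudafi, who treated it by an alternating CQ algorithm [10] and by a halfspace version of that algorithm [9].

Yu and Wang [16] modified both halfspace methods by linearizing at the point about to be projected. For the SFP they also inserted a constant $\epsilon>0$ in the denominator of the adaptive stepsize. Their main results are the two weak convergence theorems [16, Theorems 3.4 and 4.3], whose proofs follow the patterns of [8] and [9]. Closely related CQ methods with subgradient projections are studied by Cegielski, Reich and Zalas [5] through the regularity of Landweber operators. Those methods have stepsizes bounded away from zero, whereas the SFP stepsizes of [16] tend to zero, as we shall see.

In this paper we reprove both theorems of [16], each from one observation.

* For the SFP, a gradient step with stepsize $\tau_n$ lowers the squared distance to every solution by at least $\epsilon^2\tau_n^2$.
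* For the SEP, each half of an iteration is a metric projection in $H_1\times H_2\times H_3$, and the same Hilbert norm serves for both halves.

The second observation combines known devices. Product space formulations of projection methods go back to Pierra [14]. Our norm is built from quadratic forms of the type $\alpha^{-1}\|x\|^2-\|Ax\|^2$, familiar from the surrogate functionals of Daubechies, Defrise and De Mol [7]. Using these forms amounts to completing a contraction to an isometry. O'Connor and Vandenberghe [12] used such a completion to identify the Chambolle–Pock and Douglas–Rachford methods; see also [11, Section 5]. Alternating minimization with quadratic coupling and proximal terms is studied in [1]. We have not found the two observations themselves in the literature.

## 2. Preliminaries

In this section $H$ is a real Hilbert space. We write $\omega_w(z_k)$ for the set of weak limits of subsequences of $\{z_k\}$.

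We use only the following textbook facts [3]. Bounded sequences have weakly convergent subsequences. Bounded linear operators are weakly continuous. Lower semicontinuous convex functions are weakly lower semicontinuous. Finally, the metric projection onto a nonempty closed convex set $K$ satisfies, for $x\in H$ and $z\in K$,

$$\langle x-P_Kx,\,x-z\rangle\ge\|x-P_Kx\|^2, \tag{2.1}$$

or equivalently

$$\|P_Kx-z\|^2+\|x-P_Kx\|^2\le\|x-z\|^2. \tag{2.2}$$

The two lemmas below are classical (see [13, 2] for the first and [5, Example 2.10] for the second). We include their proofs.

**Lemma 2.1.** *Let $\emptyset\ne Z\subseteq H$, and let $z_k\in H$ and $d_k\ge0$ satisfy*

$$\|z_{k+1}-z\|^2+d_k\le\|z_k-z\|^2\qquad(z\in Z,\ k\ge0).$$

*Then $\{z_k\}$ is bounded and $\sum_k d_k<\infty$. If also $\omega_w(z_k)\subseteq Z$, then $\{z_k\}$ converges weakly to a point of $Z$.*

*Proof.* Summing over $k$ gives the first assertion. Let $z,z'\in\omega_w(z_k)\subseteq Z$. Both $\|z_k-z\|^2$ and $\|z_k-z'\|^2$ converge, and subtracting shows that $\langle z_k,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. A bounded sequence with only one weak cluster point converges weakly. $\square$

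**Definition 2.2.** A lower semicontinuous convex function $h:H\to\mathbb R$ is *admissible* if its subdifferential $\partial h$ is nonempty everywhere and bounded on bounded sets. A *cut of $h$ at $a$* is a set

$$\{x\in H\mid h(a)+\langle\zeta,x-a\rangle\le0\},\qquad\text{where }\zeta\in\partial h(a).$$

Every cut is closed and convex, and it contains $\{h\le0\}$ by the subgradient inequality.

**Lemma 2.3.** *Let $h$ be admissible, and let $p_n$ belong to a cut of $h$ at $a_n$. If $\{p_n\}$ is bounded and $a_n-p_n\to0$, then $\omega_w(p_n)=\omega_w(a_n)\subseteq\{h\le0\}$.*

*Proof.* The equality is clear. Since $\{a_n\}$ is bounded, so are the subgradients $\zeta_n$ defining the cuts. Hence $h(a_n)\le\langle\zeta_n,a_n-p_n\rangle\to0$, and weak lower semicontinuity gives the inclusion. $\square$

## 3. The modified relaxed CQ algorithm for the split feasibility problem

The assumptions of [16] on problem (1.1) are as follows.

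**(A1)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are admissible.

**(A2)** The set $S$ of solutions of (1.1) is nonempty.

**Algorithm 3.1** ([16]). Fix $\epsilon>0$, numbers $\rho_n\in(0,4]$ and a point $x_0\in H_1$. For $n\ge0$, put

$$\begin{cases}
r_n=Ax_n-P_{Q_n}Ax_n,\qquad \tau_n=\dfrac{\rho_n\|r_n\|^2}{2(\|A^*r_n\|+\epsilon)^2},\\[2mm]
y_n=x_n-\tau_nA^*r_n,\qquad x_{n+1}=P_{C_n}y_n,
\end{cases}$$

where $Q_n$ is any cut of $q$ at $Ax_n$ and $C_n$ is any cut of $c$ at $y_n$.

**Remark 3.2.** In [16] it is assumed that $0<\rho_n<4$ and $\inf_n\rho_n(4-\rho_n)>0$. This implies $\inf_n\rho_n>0$, so Theorem 3.4 below contains [16, Theorem 3.4]. It also permits $\rho_n\equiv4$.

**Lemma 3.3.** *Under* (A1) *and* (A2), *for all $z\in S$ and $n\ge0$,*

$$\|x_{n+1}-z\|^2+\|y_n-x_{n+1}\|^2+\epsilon^2\tau_n^2\le\|x_n-z\|^2. \tag{3.1}$$

*Proof.* Since $Az\in Q_n$ and $\rho_n\le4$, inequality (2.1) and the definition of $\tau_n$ give

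$$2\langle r_n,Ax_n-Az\rangle\ge2\|r_n\|^2\ge\tau_n\big(\|A^*r_n\|^2+\epsilon^2\big).$$

Therefore

$$\|x_n-z\|^2-\|y_n-z\|^2=2\tau_n\langle r_n,Ax_n-Az\rangle-\tau_n^2\|A^*r_n\|^2\ge\epsilon^2\tau_n^2.$$

Now apply (2.2) with $K=C_n$ and $x=y_n$. $\square$

**Theorem 3.4.** *Assume* (A1), (A2) *and $\rho:=\inf_n\rho_n>0$. Then the iterates $x_n$ of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof.* By (3.1) and Lemma 2.1, $\{x_n\}$ is bounded, $y_n-x_{n+1}\to0$ and $\tau_n\to0$. Moreover,

$$\tau_n\ge\frac\rho2\left(\frac{\|r_n\|}{\|A\|\|r_n\|+\epsilon}\right)^2.$$

The function $t\mapsto t/(\|A\|t+\epsilon)$ is positive and increasing on $(0,\infty)$, so $r_n\to0$.

Lemma 2.3 with $(h,a_n,p_n)=(c,y_n,x_{n+1})$ gives $\omega_w(x_n)\subseteq C$. With $(h,a_n,p_n)=(q,Ax_n,Ax_n-r_n)$ it gives $\omega_w(Ax_n)\subseteq Q$. Since $A$ is weakly continuous, $\omega_w(x_n)\subseteq S$, and Lemma 2.1 finishes the proof. $\square$

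**Remark 3.5.** Inequality (3.1) also justifies the stopping test of [16, Theorem 3.3]. If $x_{n+1}=x_n$, it forces $y_n=x_n$ and $\tau_n=0$, hence $r_n=0$. Each of $x_n$ and $Ax_n$ then lies in a cut taken at that same point. This means $c(x_n)\le0$ and $q(Ax_n)\le0$, so $x_n\in S$.

## 4. The modified relaxed alternating CQ algorithm for the split equality problem

For problem (1.2) we keep (A1) and replace (A2) by the following assumption.

**(A3)** Problem (1.2) has a solution.

**Algorithm 4.1.** Fix $(x_0,y_0)\in H_1\times H_2$ and $\alpha,\beta>0$ with $\alpha\|A\|^2<1$ and $\beta\|B\|^2<1$. For $n\ge0$, put

$$\begin{cases}
u_n=x_n-\alpha A^*(Ax_n-By_n), & x_{n+1}=P_{C_n}u_n,\\
v_n=y_n-\beta B^*(By_n-Ax_{n+1}), & y_{n+1}=P_{Q_n}v_n,
\end{cases}$$

where $C_n$ is any cut of $c$ at $u_n$ and $Q_n$ is any cut of $q$ at $v_n$.

The case $\alpha=\beta=\gamma$ is [16, Algorithm 4.1], with the same range of $\gamma$.

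On $\mathcal H=H_1\times H_2\times H_3$ define

$$\|(x,y,w)\|_{\mathcal H}^2=\big(\alpha^{-1}\|x\|^2-\|Ax\|^2\big)+\big(\beta^{-1}\|y\|^2-\|By\|^2\big)+\|w\|^2. \tag{4.1}$$

By the conditions on $\alpha$ and $\beta$, this quadratic form defines a Hilbert norm equivalent to the product norm. Thus boundedness, strong convergence and weak convergence in $\mathcal H$ all hold componentwise. We interlace the iterates by setting

$$z_{2n}=(x_n,\,y_n,\,By_n),\qquad z_{2n+1}=(x_{n+1},\,y_n,\,Ax_{n+1}).$$

**Lemma 4.2.** *Assume* (A1) *and* (A3), *and consider the closed convex sets*

$$K_{2n}=\{(x,y,Ax)\mid x\in C_n,\ y\in H_2\},\qquad K_{2n+1}=\{(x,y,By)\mid x\in H_1,\ y\in Q_n\}.$$

*Then $z_{k+1}=P_{K_k}z_k$ in $\mathcal H$ for every $k\ge0$.*

*Proof.* Write $Ax-By_n=A(x-x_n)+e$, where $e=Ax_n-By_n$. When we expand (4.1), the two terms $\pm\|A(x-x_n)\|^2$ cancel, leaving

$$\begin{aligned}
\|(x,y,Ax)-z_{2n}\|_{\mathcal H}^2
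&=\alpha^{-1}\|x-x_n\|^2+2\langle x-x_n,A^*e\rangle+\|e\|^2+\|(0,y-y_n,0)\|_{\mathcal H}^2\\
&=\alpha^{-1}\|x-u_n\|^2+\|(0,y-y_n,0)\|_{\mathcal H}^2+\big(\|e\|^2-\alpha\|A^*e\|^2\big).
\end{aligned}$$

Over $C_n\times H_2$ this is least at $x=P_{C_n}u_n=x_{n+1}$ and $y=y_n$. This proves the claim for $k=2n$.

For $k=2n+1$, exchange $(x,A,\alpha)$ with $(y,B,\beta)$ and take $e=By_n-Ax_{n+1}$. The same computation gives the minimizer $y=P_{Q_n}v_n=y_{n+1}$, $x=x_{n+1}$. $\square$

**Theorem 4.3.** *Assume* (A1) *and* (A3). *Then the iterates $(x_n,y_n)$ of Algorithm 4.1 converge weakly to a solution of* (1.2).

*Proof.* The set

$$Z=\{(x,y,w)\mid x\in C,\ y\in Q,\ w=Ax=By\}$$

is nonempty and lies in every $K_k$. By Lemma 4.2 and (2.2), Lemma 2.1 applies in $\mathcal H$ with $d_k=\|z_{k+1}-z_k\|_{\mathcal H}^2$. Hence $\{z_k\}$ is bounded and $z_{k+1}-z_k\to0$. In components,

$$x_{n+1}-x_n\to0,\quad y_{n+1}-y_n\to0,\quad Ax_{n+1}-By_n\to0,\quad Ax_n-By_n\to0.$$

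It follows that $u_n-x_{n+1}\to0$ and $v_n-y_{n+1}\to0$.

Let $(x,y,w)\in\omega_w(z_k)$. Lemma 2.3, applied to $(c,u_n,x_{n+1})$ and $(q,v_n,y_{n+1})$, gives $x\in C$ and $y\in Q$. Since $z_{k+1}-z_k\to0$, the point $(x,y,w)$ is a weak cluster point of both $\{z_{2n}\}$ and $\{z_{2n+1}\}$, so $w=By$ and $w=Ax$. Thus $\omega_w(z_k)\subseteq Z$, and by Lemma 2.1 the sequence $\{z_k\}$ converges weakly to a point of $Z$. The first two components of $z_{2n}$ give the assertion. $\square$

**Remark 4.4.** The same proof covers Moudafi's algorithm [9], in which the cuts are taken at $x_n$ and $y_n$. One applies Lemma 2.3 to $(c,x_n,x_{n+1})$ and $(q,y_n,y_{n+1})$ instead.

## 5. Comparison with the earlier proofs

Numerical experiments for both algorithms are reported in [16], so here we compare only the arguments.

**The split feasibility problem.** Our proof keeps the Fejér monotonicity outline shared by [5, 8, 16], but it removes three parts of the proof in [16].

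1. The functions $f_n=\frac12\|(I-P_{Q_n})A\,\cdot\,\|^2$, their differentiability and the Lipschitz continuity of their gradients are not used.
2. The decrease term $\rho_n(4-\rho_n)f_n(x_n)^2/(\|\nabla f_n(x_n)\|+\epsilon)^2$ is replaced by $\epsilon^2\tau_n^2$. This is also why $\rho_n$ need not stay away from $4$.
3. No estimate of $\|y_n-x_n\|$ is needed, because $y_n$ is compared with $x_{n+1}$.

The operator regularity theory of [5] is not needed either. Our argument does rely on $\epsilon>0$, which is a hypothesis of [16], so it does not cover the stepsize of [8], where $\epsilon=0$.

**The split equality problem.** Here the method changes. The proof in [16] combines two norm estimates and two polarization identities to show that

$$\Gamma_n=\|x_n-x^*\|^2+\|y_n-y^*\|^2-\gamma\|Ax_n-Ax^*\|^2$$

decreases for each solution $(x^*,y^*)$. It then proves uniqueness of the weak cluster point by a separate computation with $\Gamma_n$. The single completion of a square in Lemma 4.2 replaces all of these steps, since it reduces them to (2.2) and the lemma already used for the SFP. It also explains the functional: for $\alpha=\beta=\gamma$,

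$$\Gamma_n=\gamma\,\|z_{2n}-(x^*,y^*,By^*)\|_{\mathcal H}^2 .$$

## References

[1] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, *Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's*, J. Convex Anal., **15**(2008), 485–506.

[2] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38**(1996), 367–426.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18**(2002), 441–453.

[5] A. Cegielski, S. Reich, R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, arXiv:1812.07450.

[6] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221–239.

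[7] I. Daubechies, M. Defrise, C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., **57**(2004), 1413–1457.

[8] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., **28**(2012), 085004.

[9] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., **79**(2013), 117–121.

[10] A. Moudafi, *Alternating CQ-algorithm for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15**(2014), 809–818.

[11] W.M. Moursi, Y. Zinchenko, *A note on the equivalence of operator splitting methods*, arXiv:1806.03353.

[12] D. O'Connor, L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program., **179**(2020), 85–108.

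[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591–597.

[14] G. Pierra, *Decomposition through formalization in a product space*, Math. Program., **28**(1984), 96–115.

[15] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., **20**(2004), 1261–1266.

[16] H. Yu, F. Wang, *Modified relaxed CQ algorithms for split feasibility and split equality problems in Hilbert spaces*, Fixed Point Theory, **21**(2020), no. 2, 819–832.
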